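# Quadrature Compressive Sampling with a Fixed Waveform: Lower Bounds and an Explicit Code with Order-Optimal Rate up to Sparsity $N/\log^3N$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quadrature compressive sampling (QuadCS) acquires $K$ radar echoes on a grid of $N$ delays from $M$ samples. Xi, Chen and Liu stated that a flat waveform spectrum gives the restricted isometry property (RIP) with $M=\mathcal O(K^2\log(N/K))$, and they observed the rate $K\log(N/K)$ in simulations. This paper studies how the rate depends on the waveform in their model, which has on-grid delays, a cyclic flat-spectrum dictionary, an ideal filter and independent binary chips. We bound the restricted isometry constant by the Frobenius and spectral norms of short sections of the dictionary. For every flat-spectrum waveform, this gives a necessary condition and a sufficient condition that differ by two logarithms. In particular, a flat spectrum alone is not enough. We then give an explicit constant-modulus waveform, a Zadoff–Chu code multiplied by a short periodic cubic phase. For large $N$ satisfying a divisibility condition and all $2\le K\le N/\log^3N$, it has the RIP at fixed distortion with the optimal number $\mathcal O(K\log(N/K))$ of samples. In the same range, the plain full-length Zadoff–Chu code needs at least order $K\log N$ samples.**

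***Index Terms*—Compressive sampling, Lower bounds, Quadrature sampling, Restricted isometry property, Waveform design.**

## I. Introduction

In wideband radar, the analog-to-digital converter often limits the usable bandwidth. The QuadCS receiver of Xi, Chen and Liu [1], which builds on the random demodulator [2], lowers the conversion rate. It multiplies the echo by a random chipping sequence, keeps a narrow band, and samples the *I* and *Q* components of that band. For signal bandwidth $B$, filter bandwidth $B_{cs}$ and observation interval $T$, the receiver is described by a matrix with $M=B_{cs}T$ rows and $N=BT$ columns.

The RIP guarantees stable recovery of all sparse scenes. For $K\ge2$, every matrix with restricted isometry constant $\delta_K\le1/2$ satisfies [3, Ch. 10]

$$M\ge cK\log(eN/K).\tag{1}$$

The Theorem of [1] asserts that order $K^2\log(N/K)$ samples suffice for any flat-spectrum waveform, and the experiments there suggest that (1) is attained.

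Later work has removed the square. The modulated frame theorem of Zhang *et al.* [5], in the line of the chaos estimates of [4], applies to QuadCS. It gives $M=\mathcal O(PK\log^2K\log^2N)$, where $P$ is the peak-to-average power ratio of the waveform. For related models, $\mathcal O(K\log^2K\log N)$ rows suffice for partial random circulant matrices [6], and $\mathcal O(K\log K\log(N/K))$ rows suffice for randomly subsampled flat unitary matrices [7]. Nelson, Price and Wootters [8] add rows in blocks with random signs, much as the QuadCS filter does, and need $\mathcal O(K\log N\log^2(K\log N))$ rows. None of these bounds reaches (1). Ailon and Rauhut [9] reach it with fast transforms, using several random diagonal matrices, for $K$ below $\sqrt N$.

In this paper the waveform is deterministic, and the $N$ chips are the only randomness. The contributions are as follows.

i) We prove an upper bound on $\delta_K$ for every flat-spectrum waveform. The logarithm in excess of (1) multiplies only a spectral norm, which waveform design can make small.

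ii) We prove lower bounds in terms of the same waveform parameters. They show that the Theorem of [1] needs a further hypothesis, and that full-length chirps miss (1) when $K$ is close to $N/\log^3N$.

iii) For large $N$ satisfying a divisibility condition, we give an explicit constant-modulus code that attains (1) up to a constant for all $2\le K\le N/\log^3N$. The receiver is unchanged.

Several ideas in the proof have earlier sources. Charging corrections at all scales to one convex potential is taken from Burstein, Iosevich and Krause [7], and the mixed norm in our potential follows [10]. Splitting a conditioned process into a martingale and a drift controlled by entropy goes back to Föllmer (see [11]). Chaining with mutual information appears in [12]. For a single Gaussian matrix, the removal of logarithms when a covariance parameter is small is known from [13]. Here we transmit the corrections with added noise, and we disclose the chips in the order of the echo's local energy.

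Section II describes the model. Section III proves the upper bound, Section IV proves the lower bounds, and Section V constructs the code. Section VI concludes.

We write $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$, and $\circ$ is the entrywise product. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural, and $\mathcal I(\cdot\,;\cdot)$ denotes mutual information. The positive absolute constants $c,C$ may change from line to line.

## II. Signal Model and Waveform Parameters

### A. Measurement Matrix

Let $1\le K\le M\le N$. Let $(s_n)$ be an $N$-periodic waveform with unit energy per period, and put $P=N\max_n|s_n|^2$. The waveform-matched dictionary is

$$\Psi=[s_{n-k}]_{0\le n,k<N}.\tag{2}$$

As in [1, Sec. V], we assume throughout that the spectrum is flat, so that $\Psi$ is unitary.

Let $m$ range over $M$ consecutive integers with $|m|\le M/2$, and let $\varepsilon\in\{\pm1\}^N$ be uniformly distributed. The frequency-domain QuadCS matrix of [1, Sec. IV] is

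$$\mathbf A=\mathbf H\,\mathrm{diag}(\varepsilon)\,\Psi,\qquad H_{mn}=M^{-1/2}\mathrm e(-mn/N).\tag{3}$$

The columns of $\mathbf H$ have unit norm. The constant $\delta_K$ is the maximum of $\big|\|\mathbf Av\|^2-1\big|$ over $K$-sparse unit vectors $v\in\mathbb C^N$.

### B. Two Waveform Parameters

Divide the time axis into $M$ *cells* of duration $1/B_{cs}$,

$$I_j=\{n: j\le nM/N<j+1\},\qquad 0\le j<M.$$

The largest cell has $R=\lceil N/M\rceil$ samples. We write $w_{[j]}$ for the restriction of a vector $w$ to $I_j$. Let $\Psi_j$ consist of the rows of $\Psi$ in $I_j$, and let $\Psi_{j,\Lambda}$ consist of the columns of $\Psi_j$ in $\Lambda$. Define

$$F_K=\max_{j,\,|\Lambda|=K}\|\Psi_{j,\Lambda}\|_F^2,\qquad \theta_K=\max_{j,\,|\Lambda|=K}\|\Psi_{j,\Lambda}\|^2.\tag{4}$$

The parameter $F_K$ depends only on the envelope of the waveform. The parameter $\theta_K$ also depends on its phase. It is the largest fraction of its energy that a $K$-target echo can place in one cell. We have

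$$0<\theta_K\le\min\{1,F_K\},\qquad K/M\le F_K\le 2PK/M.\tag{5}$$

Let $\Lambda_j$ index $K$ columns of $\Psi_j$ of largest norm. Then

$$\|\Psi_{j,\Lambda_j}\|_F^2\le F_K,\qquad \|\Psi_{j,\{k\}}\|^2\le F_K/K\quad(k\notin\Lambda_j).\tag{6}$$

### C. The Filter and the Cell Sums

Define $(\mathbf Sw)_j=\sum_{n\in I_j}w_n$, and put $\tau_n=nM/N-j\in[0,1)$ for $n\in I_j$. Then $\mathrm e(-mn/N)=\mathrm e(-mj/M)\,\mathrm e(-m\tau_n/M)$. The matrix $[M^{-1/2}\mathrm e(-mj/M)]$ is unitary, and $|2\pi m/M|\le\pi$. Expanding the second factor in a power series gives

$$\|\mathbf Hw\|\le\sum_{h\ge0}\frac{\pi^h}{h!}\|\mathbf S(\tau^h\circ w)\|.\tag{7}$$

By the Cauchy–Schwarz inequality in each cell, any two vectors $\mu,a$ therefore satisfy

$$\|\mathbf H(\mu\circ a)\|^2\le e^{2\pi}\sum_j\|\mu_{[j]}\|^2\|a_{[j]}\|^2.\tag{8}$$

## III. Restricted Isometry Property for a Fixed Waveform

Fix a failure probability $\eta\in(0,1)$, and define

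$$\Gamma=\log(eN/K)\Big(F_K+\theta_K\min\{K,\log(eM)\}\Big)+\theta_K\log(2/\eta).\tag{9}$$

We will show that $\delta_K$ is small when $\Gamma$ is small. The idea is to condition on the failure of the RIP and to describe an offending scene with increasing accuracy. The description turns out to carry too little information about the chips to account for the failure.

Lemmas 1–3 use the following setting. We assume $\Gamma\le1$. The vector $\varepsilon$ is uniform on an arbitrary set $\mathcal E\subset\{\pm1\}^N$ with $|\mathcal E|\ge(\eta/2)2^N$. The vector $v=v(\varepsilon)$ is any $K$-sparse unit vector depending on $\varepsilon$, and $x=\Psi v$ is its echo. The accuracy at level $l\ge0$ is $r_l=2^{-l}\sqrt{\theta_K}$.

**Lemma 1**: *There are random messages $W_0,W_1,\dots$, jointly distributed with $\varepsilon$, and vectors $y_l$ determined by $W_{\le l}=(W_0,\dots,W_l)$, such that*

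$$\max_j\|\Psi_j(v-y_l)\|\le r_l\quad\text{almost surely},\tag{10}$$

$$\sum_{l\ge0}r_l^2\,\mathcal I(\varepsilon;W_{\le l})\le C\Gamma.\tag{11}$$

***Proof***: See Appendix A.

Next we measure how much a sequence of messages biases the chips. Let $V_0,V_1,\dots$ be any messages jointly distributed with $\varepsilon$. Let $\lambda_j\ge0$ be bounded random integers such that each event $\{\lambda_j=l\}$ is determined by $V_{\le l}$.

Disclose $V_0$, then the chips of the cells with $\lambda_j=0$ in increasing order of $n$, then $V_1$, then the chips of the cells with $\lambda_j=1$, and so on. Let $\mu_n$ be the conditional mean of $\varepsilon_n$ given everything disclosed before it, and put $d_n=\varepsilon_n-\mu_n$. Call a bounded random vector $a\in\mathbb C^N$ *announced* if $a_{[j]}1_{\{\lambda_j=l\}}$ is determined by $V_{\le l}$ for all $j,l$.

**Lemma 2**: *We have*

$$\mathbb E\sum_jr_{\lambda_j}^2\|\mu_{[j]}\|^2\le2\sum_{l\ge0}r_l^2\big(\mathcal I(\varepsilon;V_{\le l})+\log(2/\eta)\big).\tag{12}$$

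*If $a,a'$ are announced and $\mathbf X$ is a fixed matrix with unit columns, then*

$$\mathbb E\langle\mathbf X(d\circ a),\mathbf X(d\circ a')\rangle=\mathbb E\sum_n(1-\mu_n^2)a_n\overline{a'_n}.\tag{13}$$

*In particular, $\mathbb E|\sum_nd_na_n|^2\le\mathbb E\|a\|^2$. If also $\|a\|\le\sigma$ almost surely, then for $p\ge2$,*

$$\Big(\mathbb E\Big|\sum_nd_na_n\Big|^p\Big)^{2/p}\le Cp\sigma^2.\tag{14}$$

***Proof***: See Appendix B.

We now assign a level to each cell. Let $l_j$ be the first $l$ such that $\|\Psi_jy_l\|\ge2r_l$ or $r_l\le M^{-1/2}$, and put $\omega_j=r_{l_j}$. The levels $l_j$ are bounded, and $\{l_j=l\}$ is determined by $W_{\le l}$. Moreover,

$$\sum_j\omega_j^2\le2,\qquad\|x_{[j]}\|\le6\omega_j.\tag{15}$$

The first bound holds because (10) gives $\omega_j\le\max\{\|x_{[j]}\|,M^{-1/2}\}$. For the second, if $l_j\ge1$ then $\|x_{[j]}\|\le3r_{l_j-1}$, and if $l_j=0$ then $\|x_{[j]}\|\le\sqrt{\theta_K}=\omega_j$.

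Define approximate echoes by $x^{(-1)}=0$ and $x^{(i)}_{[j]}=\Psi_jy_{l_j+i}$ for $i\ge0$. By (10) and (15), for $i\ge0$,

$$\|x_{[j]}-x^{(i)}_{[j]}\|\le2^{-i}\omega_j,\qquad\|x^{(i)}_{[j]}\|\le7\omega_j,\qquad\|x^{(i)}_{[j]}-x^{(i-1)}_{[j]}\|\le7\cdot2^{-i}\omega_j.\tag{16}$$

Let $i_*$ be the least integer $i\ge0$ with $2^{-i}\le\sqrt\Gamma$, and write $x^*=x^{(i_*)}$.

**Lemma 3**: *The remainder satisfies $\mathbb E\|\mathbf H(\varepsilon\circ(x-x^*))\|^2\le C\Gamma$.*

***Proof***: See Appendix C.

**Theorem 1**: *Let $\Psi$ be unitary, let the chips be independent uniform signs, and suppose that $\Gamma\le1$. With probability at least $1-\eta$,*

$$\delta_K\le C\sqrt\Gamma\,\log(e/\Gamma).\tag{17}$$

**Proof**: Suppose that $\mathbb P\{\delta_K>\delta\}>\eta$. Then either the upper or the lower restricted isometry inequality fails on a set $\mathcal E$ of probability at least $\eta/2$. For each $\varepsilon\in\mathcal E$, choose a $K$-sparse unit vector $v(\varepsilon)$ that violates this inequality. From now on let $\varepsilon$ be uniform on $\mathcal E$. Put

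$$Q(w)=\|\mathbf H(\varepsilon\circ w)\|^2-\|w\|^2.$$

Since $Q(x)=\|\mathbf Av\|^2-1$ has a fixed sign, $\delta<|\mathbb EQ(x)|$.

Fix $0\le i\le i_*$, and apply Lemma 2 with $V_l=W_l$ and $\lambda_j=l_j+i$. Then $r_{\lambda_j}=2^{-i}\omega_j$, and (11) and (12) give

$$\mathbb E\sum_j4^{-i}\omega_j^2\|\mu_{[j]}\|^2\le C\Gamma.\tag{18}$$

The vectors $a=x^{(i)}-x^{(i-1)}$ and $a'=x^{(i)}+x^{(i-1)}$ are announced, and

$$Q(x^{(i)})-Q(x^{(i-1)})=\mathrm{Re}\big[\langle\mathbf H(\varepsilon\circ a),\mathbf H(\varepsilon\circ a')\rangle-\langle a,a'\rangle\big].\tag{19}$$

Substitute $\varepsilon=d+\mu$, which produces four inner products. By (13), the one containing $d$ twice cancels $\langle a,a'\rangle$ in expectation, up to an error of at most

$$\mathbb E\sum_n\mu_n^2|a_na_n'|\le C2^i\Gamma.$$

Here we used (16) and (18). For the other three inner products, (13), (15) and (16) give

$$\mathbb E\|\mathbf H(d\circ a)\|^2\le C4^{-i},\qquad\mathbb E\|\mathbf H(d\circ a')\|^2\le C,$$

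while (8), (16) and (18) give

$$\mathbb E\|\mathbf H(\mu\circ a)\|^2\le C\Gamma,\qquad\mathbb E\|\mathbf H(\mu\circ a')\|^2\le C4^i\Gamma.$$

By the Cauchy–Schwarz inequality, the expectation of (19) has modulus at most $C(\sqrt\Gamma+2^i\Gamma)$. This is at most $C\sqrt\Gamma$, because $2^{i}\le2/\sqrt\Gamma$. Summing over $i$ yields

$$|\mathbb EQ(x^*)|\le C\sqrt\Gamma\log(e/\Gamma).\tag{20}$$

Finally, $\|x-x^*\|^2\le2\Gamma$ by (15) and (16). Together with (20), this gives $\mathbb E\|\mathbf H(\varepsilon\circ x^*)\|^2\le C$. Lemma 3 and the Cauchy–Schwarz inequality now give $\mathbb E|Q(x)-Q(x^*)|\le C\sqrt\Gamma$. Hence $\delta<C\sqrt\Gamma\log(e/\Gamma)$, which proves (17). ■

For $0<\delta<1$, write $C_\delta=C\delta^{-2}\log^2(e/\delta)$ with $C$ sufficiently large. Theorem 1 gives $\delta_K\le\delta$ whenever $\Gamma\le1/C_\delta$. The choice $\eta=1/N$ costs only a constant in (9), because

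$$\log(eN/K)\min\{K,\log(eM)\}\ge\log(eN/K)\log(eK)\ge\log(2N).\tag{21}$$

**Corollary 1**: *For every flat-spectrum waveform, $\delta_K\le\delta$ with probability at least $1-1/N$ if*

$$M\ge C_\delta\,PK\log(eN/K)\log(eM).\tag{22}$$

***Proof***: Insert (5) and (21) into (9). ■

At fixed $\delta$, this replaces the four logarithms of [5] by two for the QuadCS matrix. The factor $\log(eM)$ also disappears if $\theta_K$ is smaller than $F_K$ by that factor.

## IV. Lower Bounds

Both waveform parameters also bound $\delta_K$ from below.

**Theorem 2**: *For every flat-spectrum waveform and independent uniform chips,*

$$\mathbb P\{1+\delta_K\ge F_K/5\}\ge1/12,\tag{23}$$

$$\mathbb P\Big\{1+\delta_K\ge c\,\theta_K\min\Big(\log M,\frac{\theta_KN}{PK}\Big)\Big\}\ge0.3.\tag{24}$$

**Proof**: Put $D(t)=M^{-1}\sum_m\mathrm e(-mt/N)$. Testing against the unit vector $(M^{-1/2}\mathrm e(-mt/N))_m$ gives

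$$\|\mathbf Hw\|\ge\Big|\sum_nD(n-t)w_n\Big|\qquad(t\in\mathbb R).\tag{25}$$

If $t=(j+\frac12)N/M$, then $|D(n-t)|\ge2/\pi$ on $I_j$. We also use the fact that a Rademacher sum $X$ in a Hilbert space has $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. By the Paley–Zygmund inequality,

$$\mathbb P\{\|X\|^2\ge\tfrac12\mathbb E\|X\|^2\}\ge1/12.\tag{26}$$

Let $(j,\Lambda)$ attain $F_K$, take $t$ as above, and put $X=\sum_n\varepsilon_nD(n-t)(\Psi_{nk})_{k\in\Lambda}$. Maximizing (25) over unit scenes supported on $\Lambda$ gives $1+\delta_K\ge\|X\|^2$. Since $\mathbb E\|X\|^2\ge4F_K/\pi^2$, (26) proves (23).

For (24), choose a cell $I_j$ and a $K$-sparse unit vector $v$ whose echo $x$ has $\|x_{[j]}\|^2=\theta_K$. Put $t=(j+\frac12)N/M$ and

$$g=\Big\lfloor\min\Big\{\frac{\log(M/4)}{\log24},\frac{\theta_KN}{10PK}\Big\}\Big\rfloor.$$

If $g<1$, the minimum in (24) is at most $10$, and the claim is trivial for $c\le1/10$. So assume $g\ge1$.

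Either the real parts or the imaginary parts of $D(n-t)x_n$, $n\in I_j$, form a sequence $(a_n)$ with $\sum a_n^2\ge\theta_K/5$. Also $a_n^2\le PK/N\le\theta_K/(10g)$. We can therefore split $I_j$ greedily into $g$ groups, each with $\sum a_n^2\ge\theta_K/(10g)$. By (26) and symmetry, the sum of $\varepsilon_na_n$ over one group is at least $\sqrt{\theta_K/(20g)}$ with probability at least $1/24$. Hence each of the variables

$$X_i=\sum_{n\in I_j}\varepsilon_{n+iR}D(n-t)x_n,\qquad0\le i<\lfloor N/R\rfloor,$$

satisfies $|X_i|^2\ge g\theta_K/20$ with probability at least $24^{-g}\ge4/M$. Indices are taken modulo $N$.

The $X_i$ are independent, and there are at least $M/4$ of them. With probability at least $1-1/e$, one of them satisfies this inequality. Take the first such $i$, shift $v$ cyclically by $iR$, and apply (25) at $t+iR$. The resulting sum is $X_i+Y_i$, where $Y_i$ involves only the chips outside $I_j+iR$.

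Negating the chips in $I_j+iR$ preserves both the distribution and the choice of $i$. Since $\max|Y_i\pm X_i|\ge|X_i|$, we obtain $1+\delta_K\ge g\theta_K/20$ with probability at least $(1-1/e)/2>0.3$. ■

Call the system *reliable* at order $K$ if $\mathbb P\{\delta_K\le1/2\}\ge0.95$.

**Corollary 2**: *For flat-spectrum waveforms, the following statements hold.*

*a) The condition $F_K\le c/(\log(eN/K)\log(eM))$ is sufficient for reliability, and $F_K\le7.5$ is necessary.*

*b) Suppose that at least half of the waveform's energy lies in $N_p=BT_p$ consecutive samples, that $K\ge30$, and that $N\ge16M$. Then reliability requires $B_{cs}\ge K/(30T_p)$, however large $T$ is.*

*c) If $PK\le N/\log^2N$, reliability requires $\theta_K\log M\le C$.*

*d) Let $N$ be even and $s_n=N^{-1/2}\mathrm e(n^2/(2N))$. For $2\le K\le N/\log^2N$, reliability requires $M\ge cK\log N$.*

***Proof***: Part a) follows from Theorem 1, (5) and (23).

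For b), take a cell with $R$ rows. Each row has at least half of its energy in a common set of at most $N_p+R$ columns. Hence $F_K\ge\frac R2\min\{1,K/(N_p+R)\}$. Since $R\ge16$, part a) gives $KR\le15(N_p+R)$. Since $K\ge30$, this implies $KR\le30N_p$. The claim follows from $R\ge B/B_{cs}$.

For c), (24) shows that either $\theta_K\log M\le C$ or $\theta_K^2\le CPK/N\le C/\log^2N$.

For d), let $I_j$ be a largest cell and $t=(j+\frac12)N/M$. Take $v_k=K^{-1/2}\mathrm e(kt/N-k^2/(2N))$ for $0\le k<K$. The modulus of the echo is that of a Dirichlet kernel, and $|x_n|^2\ge4K/(\pi^2N)$ for $|n-t|\le N/(2K)$. Thus $\theta_K\ge4K/(\pi^2M)$, and c) gives $M\ge cK\log K$. Adding (1) proves the claim. ■

The unit impulse has a flat spectrum and $F_K=\min\{K,R\}$. By a), it is not reliable at order $8$ for any $M\le N/8$. The Theorem of [1] therefore cannot hold under the orthogonality assumption alone. The estimate (B.4) in that paper requires a constant envelope.

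The waveform in d) is the Zadoff–Chu code of length $N$. Up to a cyclic shift, it is also the sampled linear frequency modulated signal of [1] with $T_p=T$. A similar $K\log N$ obstruction is known for random partial Fourier matrices [14].

## V. An Explicit Waveform with the Optimal Rate

A chirp has a large $\theta_K$ because it resembles a pure tone within one cell, so that neighboring targets add coherently. A short periodic phase code removes this coherence.

Call $N$ *admissible* if there is a prime $q\ge5$ with $\log^3N\le q\le2\log^3N$ and $2q^2\mid N$. By the prime number theorem, every large integer $N$ is within $\mathcal O(\log^6N)$ of an admissible one. For admissible $N$, define

$$s_n=N^{-1/2}\,\mathrm e\Big(\frac{n^2}{2N}+\frac{n^3}{q}\Big).\tag{27}$$

This is a generalized chirp-like sequence in the sense of Popović [15], with Alltop's cubic sequence [16] as its periodic factor.

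**Lemma 4**: *The waveform (27) has $P=1$ and a flat spectrum, and*

$$\theta_K\le\frac1q+\frac2M+C\Big(\frac KM+\frac{Kq}N\Big)\sqrt{\frac{\log q}q}.\tag{28}$$

***Proof***: See Appendix D.

**Theorem 3**: *Let $0<\delta<1$, let $N\ge N_0(\delta)$ be admissible, and let $1\le K\le N/\log^3N$. With the waveform (27), the QuadCS matrix has $\delta_K\le\delta$ with probability at least $1-1/N$ whenever*

$$C_\delta K\log(eN/K)\le M\le N.\tag{29}$$

**Proof**: Take $\eta=1/N$ and put $L=\log(eN/K)$. By (5) and (21),

$$\Gamma\le2KL/M+2L\theta_K\min\{K,\log(eM)\}.$$

Insert (28). Bound the minimum by $K$ in the term $2/M$, and by $\log(eN)$ in the other terms. This gives

$$\Gamma\le C\frac{KL}M\Big(1+\log N\sqrt{\frac{\log q}q}\Big)+C\frac{\log^2N}q+C\frac{KL}N\log N\sqrt{q\log q}.$$

The factor in parentheses is bounded. Also $KL/N\le C\log\log N/\log^3N$, because $K\log(eN/K)$ increases with $K$. Therefore

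$$\Gamma\le CKL/M+C(\log N)^{-1/3}.$$

Theorem 1 now gives the result. ■

In terms of bandwidth, the requirement is $B_{cs}\ge C_\delta(K/T)\log(eBT/K)$. This has the form of the empirical law in [1], and it now holds for all $K$-target scenes at once. By (1), no linear receiver can improve its order for fixed $\delta\le1/2$ and $K\ge2$.

At $K=\lfloor N/\log^3N\rfloor$, Corollary 2d) shows that deleting the cubic term from (27) raises the required rate by a factor of at least $c\log N/\log\log N$. The matrix in Theorem 3 uses one random diagonal and can be applied in $\mathcal O(N\log N)$ operations.

## VI. Conclusions and Discussions

In the flat-spectrum model, the envelope parameter $F_K$ decides whether QuadCS has the RIP, up to two logarithmic factors. Among constant-modulus waveforms, the phase still matters through $\theta_K$. One explicit phase code attains the optimal order for $2\le K\le N/\log^3N$.

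These results concern the RIP, which is a worst-case property. The lower bounds do not contradict the simulations of [1], which use random scenes and pulses with only approximately flat spectra. Theorem 3 is asymptotic, and its admissible lengths are far larger than the lengths simulated there.

Three questions are not settled here. The first is whether the factor $\log^2(e/\delta)$ in $C_\delta$ can be removed. The second is the exact condition on $\theta_K$, since Theorem 1 and Corollary 2c) leave a gap of a factor $\log(eN/K)$. The third is whether an explicit waveform can attain (1) when $K$ is proportional to $N$.

## Appendix

Throughout the Appendix, put $p=1+\log(eN/K)\ge2$ and $\kappa=K^{1-2/p}$. Then $\kappa N^{2/p}\le e^2K$. By Hölder's inequality, every $K$-sparse unit vector $v$ satisfies

$$|\langle v,z\rangle|\le\sqrt\kappa\,\|z\|_p\qquad(z\in\mathbb C^N).\tag{30}$$

### A. Proof of Lemma 1

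Suppose first that $K\le\log(eM)$. Let $W_0$ include a set $\Lambda$ of size $K$ containing the support of $v$. Let $W_l$ specify a nearest point $y_l$ to $v$ in a fixed $2^{-l}$-net of the unit ball of $\mathbb C^\Lambda$. Such a net exists with at most $(3\cdot2^l)^{2K}$ points. Then (10) follows from the definition of $\theta_K$. Also $\mathcal I(\varepsilon;W_{\le l})\le K\log(eN/K)+CK(l+1)^2$, which gives (11).

Now suppose that $K>b$, where $b=\log(eM)$.

*The potential.* Define

$$\Phi(z)=\min_{z'+z''=z}\Big(\frac12\|z'\|^2+\frac\kappa2\|z''\|_p^2\Big).$$

The minimizer is unique. Put $y(z)=z'$. By first-order optimality, $y(z)$ is also the real gradient of $\frac\kappa2\|\cdot\|_p^2$ at $z''$. By (30),

$$J(z):=\mathrm{Re}\langle v,z\rangle-\Phi(z)\le\|z'\|+\sqrt\kappa\|z''\|_p-\Phi(z)\le1.\tag{A.1}$$

We use two standard inequalities. The first is the smoothness of $\ell_p$ for $p\ge2$ [17], which gives, for every $h$,

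$$\frac\kappa2\|z''+h\|_p^2\le\frac\kappa2\|z''\|_p^2+\mathrm{Re}\langle y(z),h\rangle+\frac{\kappa(p-1)}2\|h\|_p^2.\tag{A.2}$$

The second is Gaussian hypercontractivity [18, Ch. 5]. For a constant $a$ and a centered complex Gaussian scalar $\xi$, it gives $(\mathbb E|a+\xi|^p)^{2/p}\le|a|^2+(p-1)\mathbb E|\xi|^2$. Now let $\xi$ be a centered Gaussian vector whose entries have variances at most $\sigma^2$ and arbitrary correlations. Jensen's inequality and the triangle inequality in $\ell_{p/2}$ give, for every fixed vector $a$,

$$\mathbb E\|a+\xi\|_p^2\le\|a\|_p^2+(p-1)\sigma^2N^{2/p}.\tag{A.3}$$

*The messages.* Put $\alpha=1/(8p(\theta_K+F_K/b))$. Start from $z=0$ and $l=0$, and repeat the following step.

- If some cell has $\|\Psi_j(v-y(z))\|>r_l$, take the first such $j$, and let $g$ be the unit vector in the direction of $\Psi_j(v-y(z))$. Transmit $j$ and $Y=g+b^{-1/2}\zeta$, where $\zeta\in\mathbb C^{I_j}$ is a fresh standard complex Gaussian vector. Replace $z$ by $z+\alpha r_l\Psi_j^{\mathrm H}Y$. We call this a *correction*.
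- Otherwise transmit "stop", set $y_l=y(z)$, and pass to level $l+1$ without changing $z$.

The message $W_l$ consists of everything transmitted at level $l$. Thus $W_{\le l}$ determines $y_l$, and (10) holds provided that each level ends. Let $T_l$ be the number of corrections at level $l$.

*The number of corrections.* Condition on $\varepsilon$ and on the past. A correction adds $h+\xi$ to $z$, where

$$h=\alpha r_l\Psi_j^{\mathrm H}g,\qquad\xi=\alpha r_lb^{-1/2}\Psi_j^{\mathrm H}\zeta.$$

Let $h'$ keep the $K$ largest entries of $h$, and put $h''=h-h'$. By (4),

$$\|h'\|^2\le\alpha^2r_l^2\theta_K,\qquad\|h''\|_\infty^2\le\alpha^2r_l^2\theta_K/K.$$

Let $\xi'$ keep the entries of $\xi$ in $\Lambda_j$, and put $\xi''=\xi-\xi'$. By (6),

$$\mathbb E\|\xi'\|^2\le\alpha^2r_l^2F_K/b,\qquad\mathbb E|\xi''_k|^2\le\alpha^2r_l^2F_K/(bK).$$

Bound $\Phi(z+h+\xi)$ by the decomposition $(z'+h'+\xi')+(z''+h''+\xi'')$. Applying (A.3), then (A.2), and then $\kappa N^{2/p}\le e^2K$, we obtain

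$$\mathbb E\Phi(z+h+\xi)\le\Phi(z)+\mathrm{Re}\langle y(z),h\rangle+4p\alpha^2r_l^2(\theta_K+F_K/b).$$

The last term equals $\alpha r_l^2/2$. On the other hand,

$$\mathrm{Re}\langle v-y(z),h\rangle=\alpha r_l\|\Psi_j(v-y(z))\|\ge\alpha r_l^2.$$

Each correction therefore raises $J$ by at least $\alpha r_l^2/2$ in conditional expectation. Sum over the first $t$ steps, use $J(0)=0$ and (A.1), and let $t\to\infty$. This gives

$$\sum_lr_l^2\,\mathbb ET_l\le2/\alpha=16p(\theta_K+F_K/b).\tag{A.4}$$

In particular, every level ends almost surely.

*The information.* Consider a reference law for the transmissions that does not depend on $\varepsilon$. Under it, each discrete symbol is uniform on $\{0,\dots,M-1,\text{stop}\}$, and each $Y$ is distributed as $b^{-1/2}\zeta$. The mutual information is at most the expected relative entropy of the true law, given $\varepsilon$, with respect to this reference law.

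By the chain rule, a correction contributes $\log(M+1)+b\|g\|^2\le2b$, and a stop contributes $\log(M+1)\le b$. Hence

$$\mathcal I(\varepsilon;W_{\le l})\le b\sum_{l'\le l}(1+2\,\mathbb ET_{l'}).$$

Since $\sum_{l\ge l'}r_l^2=\frac43r_{l'}^2$, (A.4) yields

$$\sum_lr_l^2\,\mathcal I(\varepsilon;W_{\le l})\le Cb\theta_K+Cp(b\theta_K+F_K)\le C\Gamma.\qquad■$$

### B. Proof of Lemma 2

Fix $l$ and condition on $V_{\le l}$. This fixes the chips disclosed at levels $0,\dots,l$ and their order. Expand, in this order, the relative entropy of the conditional law of $\varepsilon$ with respect to the uniform law on $\{\pm1\}^N$.

Every term of the chain rule is nonnegative. By Pinsker's inequality, a chip disclosed at level $l$ contributes at least the conditional expectation of $\mu_n^2/2$. Averaging over $V_{\le l}$ gives

$$\frac12\,\mathbb E\sum_{j:\lambda_j=l}\|\mu_{[j]}\|^2\le\mathcal I(\varepsilon;V_{\le l})+\log\frac{2^N}{|\mathcal E|}.$$

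Multiplying by $2r_l^2$ and summing over $l$ proves (12).

Next, order the pairs $(l,n)$ lexicographically, and let $j(n)$ be the cell containing $n$. If $a$ is announced, the variables $1_{\{\lambda_{j(n)}=l\}}a_nd_n$ form a martingale difference sequence for the disclosure process. Their coefficients $1_{\{\lambda_{j(n)}=l\}}a_n$ are predictable. Differences at distinct times are orthogonal, and $d_n$ has conditional variance $1-\mu_n^2$. This proves (13).

Conditionally on the past, $d_n$ lies in an interval of length $2$. Hoeffding's lemma therefore gives, for real $t$,

$$\mathbb E\exp\Big(t\,\mathrm{Re}\sum_nd_na_n-\frac{t^2}2\|a\|^2\Big)\le1.$$

The same holds for the imaginary part. If $\|a\|\le\sigma$, both parts are subgaussian with parameter $\sigma$, and (14) follows. ■

### C. Proof of Lemma 3

Put $\rho=x-x^*$ and $\lambda_j=l_j+i_*$, so that $\|\rho_{[j]}\|\le r_{\lambda_j}$. By (7) and Minkowski's inequality, it suffices to prove, for each fixed $h\ge0$, that

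$$\mathbb E\|f\|^2\le C\Gamma,\qquad f=\mathbf S(\tau^h\circ\varepsilon\circ\rho),\tag{C.1}$$

with $C$ independent of $h$.

Choose a unit vector $u$ with $\langle f,u\rangle=\|f\|$. Round the real and imaginary parts of each $u_j$ toward zero to multiples of $\omega_j/4$, and call the result $U_j$. Then $\|U\|\le1$, and (15) gives $\|U-u\|\le1/2$. Hence

$$\|f\|\le2|\langle f,U\rangle|.\tag{C.2}$$

Let $V_l$ consist of $W_l$ and the Gaussian integers $g_j=4U_j/\omega_j$ of the cells with $\lambda_j=l$. The sum of $e^{-|g|^2}$ over all Gaussian integers is less than $e^2$. Bounding the conditional entropy of the $g_j$ by the cross-entropy with these weights gives

$$\mathcal I(\varepsilon;V_{\le l})\le\mathcal I(\varepsilon;W_{\le l})+\mathbb E\sum_{j:\lambda_j\le l}(2+|g_j|^2).$$

After multiplication by $r_l^2$ and summation over $l$, the last term contributes at most

$$\tfrac43\,4^{-i_*}\,\mathbb E\sum_j(2\omega_j^2+16|U_j|^2)\le C\Gamma.$$

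Apply Lemma 2 to these messages. With (11), it gives

$$\mathbb E\sum_jr_{\lambda_j}^2\|\mu_{[j]}\|^2\le C\Gamma.\tag{C.3}$$

The vector $a_n=\overline{U_{j(n)}}\,\tau_n^h$ is announced, and so is $x^*$. Substituting $\varepsilon=\mu+d$ and $\rho=\Psi v-x^*$ gives

$$\langle f,U\rangle=\sum_n\mu_na_n\rho_n-\sum_nd_na_nx_n^*+\sum_kZ_kv_k,\qquad Z_k=\sum_nd_na_n\Psi_{nk}.\tag{C.4}$$

The first sum has modulus at most $\sum_j|U_j|\,\|\mu_{[j]}\|\,r_{\lambda_j}$. Its second moment is at most $C\Gamma$, by the Cauchy–Schwarz inequality and (C.3).

By (13) and (16), the second sum has second moment at most $\mathbb E\sum_j|U_j|^2\|x^*_{[j]}\|^2\le49\theta_K$.

For the third sum, write $Z_k=Z_k'+Z_k''$, where $Z_k'$ collects the cells $j$ with $k\in\Lambda_j$. By (13) and (6),

$$\mathbb E\|Z'\|^2\le\mathbb E\sum_j|U_j|^2\|\Psi_{j,\Lambda_j}\|_F^2\le F_K.$$

The coefficient vector of $Z_k''$ is announced, and by (6) its squared norm is at most $F_K/K$. Hence (30), Jensen's inequality and (14) give

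$$\mathbb E\Big|\sum_kZ_k''v_k\Big|^2\le\kappa\Big(\sum_k\mathbb E|Z_k''|^p\Big)^{2/p}\le C\kappa N^{2/p}\,pF_K/K\le CpF_K.$$

All three sums in (C.4) thus have second moment at most $C\Gamma$. With (C.2), this proves (C.1). ■

### D. Proof of Lemma 4

Put $\beta_n=\mathrm e(n^3/q)$. The periodic autocorrelation of (27) at lag $h$ has modulus

$$N^{-1}\Big|\sum_{n=0}^{N-1}\mathrm e(nh/N)\,\beta_{n+h}\overline{\beta_n}\Big|.$$

The product $\beta_{n+h}\overline{\beta_n}$ has period $q$, so the sum vanishes unless $N/q$ divides $h$. In that case $q\mid h$, the product equals $1$, and the sum vanishes unless $N\mid h$. Hence $\Psi$ is unitary. Clearly $P=1$.

Fix a cell and write $\Psi_j^{\mathrm H}\Psi_j=\mathbf G^0+\mathbf G^1$, where $\mathbf G^0$ keeps the entries with $k\equiv k'\pmod q$. If $v$ is supported on one residue class modulo $q$, then

$$|(\Psi v)_n|=N^{-1/2}\Big|\sum_k\mathrm e(-nk/N)\,\mathrm e(k^2/(2N))\,v_k\Big|.$$

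This modulus has period $N/q$, and each period carries the energy $\|v\|^2/q$. The matrix $\mathbf G^0$ is block diagonal over the residue classes. Therefore

$$\|\mathbf G^0\|\le\frac1q\Big\lceil\frac{Rq}N\Big\rceil\le\frac1q+\frac2M.$$

For $k\not\equiv k'$, the entry $NG^1_{kk'}$ is a sum over $I_j$ of $\mathrm e(\varphi(n))$, where $\varphi$ is a real quadratic polynomial with leading coefficient $3(k-k')/q$. On any interval of at most $q$ integers, squaring the sum and evaluating the resulting geometric series gives

$$\Big|\sum_n\mathrm e(\varphi(n))\Big|^2\le q+\sum_{h=1}^{q-1}\frac1{\mathrm{dist}(6(k-k')h/q,\mathbb Z)}\le Cq\log q,$$

because $6(k-k')$ is invertible modulo $q$. Hence $|G^1_{kk'}|\le CN^{-1}(R/q+1)\sqrt{q\log q}$. A $K\times K$ submatrix of $\mathbf G^1$ has norm at most $K$ times this bound. Adding $\|\mathbf G^0\|$ and using $R\le2N/M$ proves (28). ■

## References

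[1] F. Xi, S. Chen, and Z. Liu, "Quadrature compressive sampling for radar signals," arXiv:1401.1346, 2014.

[2] J. A. Tropp, J. N. Laska, M. F. Duarte, J. K. Romberg, and R. G. Baraniuk, "Beyond Nyquist: efficient sampling of sparse bandlimited signals," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[3] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[4] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[5] P. Zhang, L. Gan, S. Sun, and C. Ling, "Modulated unit-norm tight frames for compressed sensing," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[6] M. Huang, Y. Pang, and Z. Xu, "Improved bounds for the RIP of subsampled circulant matrices," *Sampl. Theory Signal Image Process.*, vol. 18, 2019.

[7] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

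[8] J. Nelson, E. Price, and M. Wootters, "New constructions of RIP matrices with fast multiplication and fewer rows," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2014.

[9] N. Ailon and H. Rauhut, "Fast and RIP-optimal transforms," *Discrete Comput. Geom.*, vol. 52, 2014.

[10] O. Guédon, S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann, "Majorizing measures and proportional subsets of bounded orthonormal systems," *Rev. Mat. Iberoam.*, vol. 24, 2008.

[11] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.

[12] A. R. Asadi, E. Abbe, and S. Verdú, "Chaining mutual information and tightening generalization bounds," in *Adv. Neural Inf. Process. Syst.*, 2018.

[13] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, 2023.

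[14] A. S. Bandeira, M. E. Lewis, and D. G. Mixon, "Discrete uncertainty principles and sparse signal processing," *J. Fourier Anal. Appl.*, vol. 24, 2018.

[15] B. M. Popović, "Generalized chirp-like polyphase sequences with optimum correlation properties," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[16] W. O. Alltop, "Complex sequences with low periodic correlations," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[17] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, vol. 115, 1994.

[18] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
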